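# A Short Proof of the Common Variable Theorem for Alternating-Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two sensors observe one phenomenon, their measurements share a hidden variable, and each also depends on a variable of its own. Lederman and Talmon showed that, if the sensor-specific variables are independent given the shared one, then alternating between the continuous diffusion operators of the sensors induces a diffusion on the shared variable after the first step. They also showed that the observable diffusion distance equals a seminorm of this hidden diffusion. We derive both statements by substitution into one identity for the mean of three independent factors. The proof covers integrable initial functions and delta functions, and it gives the distance formula whenever the integral defining the seminorm exists.

**Keywords:** *Alternating-Diffusion, Common Variable, Conditional Independence.*

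## 1 Introduction

Diffusion maps [3] describe a data set through a random walk on its samples. The walk responds to every variable that affects the measurements, including those that reflect only the sensor. A second sensor makes it possible to isolate what the two have in common. One approach, nonparametric canonical correlation analysis [4], uses the conditional expectation of one view given the other. Alternating-diffusion, introduced by Lederman and Talmon [1, 2], applies the diffusion operators of the two sensors in turn.

The main theorem of [1] has two parts. The first [1, Theorem 3] says that the propagated functions, averaged over the sensor-specific variables, evolve by a diffusion on the common variable. The second [1, Theorem 5] identifies the observable diffusion distance with a distance between these averages. The proof introduces two families of intermediate functions, proves a lemma about each, and then integrates out the sensor-specific variables in stages, with one computation for each part.

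The closest later treatment that we know is by Talmon and Wu [5, Theorem 2.1 and Remark 2.2]. They express the first part as a commutation relation with a marginalization operator, and also prove it by staged integration with intermediate kernels and functions. Extensions to many sensors [6] and to the layers of neural networks [7] invoke the original theorem.

The contribution of this paper is a simpler proof of both parts. We take two independent samples and fix the common variable *in both*. A kernel of one sensor, placed between two functions of the other sensor, is then a product of three independent factors (Lemma 1). Each part of the theorem is one choice of these factors. The theorem and the effective objects in it are due to [1], and the product rule for independent variables is classical. Our addition is the reduction of both parts to one instance of that rule.

The remainder of Section 1 gives the model and a small example. Section 2 defines the objects in the theorem, Section 3 proves it, and Section 4 concludes. Appendix A, which the proof does not use, verifies convergence in the usual settings.

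### 1.1 Problem formulation

The hidden variables $(X,Y,Z)$ have the joint density

$$\pi(x,y,z)=\pi_x(x)\,\pi_{y|x}(y|x)\,\pi_{z|x}(z|x), \tag{1}$$

so $Y$ and $Z$ are independent given the common variable $X$. Sensor 1 records $g(X,Y)$ and Sensor 2 records $h(X,Z)$, each in a metric space. In [1] the maps $g$ and $h$ are bilipschitz. Here they need only be measurable.

As in Theorems 3 and 5 of [1], we work with the continuous operators. Their approximation by matrices built from finitely many samples is a separate question, which we do not address.

### 1.2 Illustrative toy problem

Let $X$ be constant, let $Y$ and $Z$ be independent uniform signs, and draw two independent samples $(y,z)$ and $(y',z')$. The product $y\cdot(zz')\cdot y'$ alternates between the sensors. Its factors are independent, so its mean is the product of their means, namely $0$. The product $y\cdot(yy')\cdot y'$ stays in one sensor. Its factors also have mean $0$, but its own mean is $1$. Thus alternation is what allows the factors to be averaged separately.

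## 2 Preliminaries

### 2.1 Notation

We write $a=(x,y,z)$, $a'=(x',y',z')$ and $b$ for independent samples from $\pi$. A subscript on $\mathbb E$ lists the variables that are integrated. All functions are measurable.

A function $f(a)$ *belongs to Sensor 1* if it depends only on $(x,y)$, and a kernel $F(a,a')$ belongs to Sensor 1 if it depends only on $(x,y,x',y')$. Belonging to Sensor 2 is defined with $z,z'$ in place of $y,y'$. Constants belong to both sensors.

The superscript $(\mathbf e)$, for *effective*, denotes the average over all sensor-specific variables:

$$f^{(\mathbf e)}(x)=\mathbb E_{y,z|x}\,f(a),\qquad F^{(\mathbf e)}(x,x')=\mathbb E_{y,z|x}\,\mathbb E_{y',z'|x'}\,F(a,a'). \tag{2}$$

### 2.2 Observable diffusion

The kernel of Sensor 1 is

$$K_1(a,a')=\frac{e^{-\|g(x,y)-g(x',y')\|^2/\epsilon}}{\omega_1(a')}, \tag{3}$$

where $\omega_1(a')>0$ is chosen so that $\mathbb E_aK_1(a,a')=1$. The kernel $K_2$ is defined in the same way from $h(x,z)$. The diffusion operators and the observable norm are

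$$(D_if)(a)=\mathbb E_{a'}\big(K_i(a,a')f(a')\big),\qquad \|f\|_\pi^2=\mathbb E_a\,f(a)^2. \tag{4}$$

The kernel $K_i$ belongs to Sensor $i$, and hence so does $D_if$. By the normalization,

$$\mathbb E_{a,a'}\,\big|K_i(a,a')f(a')\big|=\mathbb E_{a'}\,|f(a')|, \tag{5}$$

so $D_if$ is defined almost everywhere and is integrable whenever $f$ is integrable.

The *propagated functions* are

$$p_1=D_1p_0,\quad p_2=D_2p_1,\quad p_3=D_1p_2,\quad\dots \tag{6}$$

The initial function $p_0$ is either integrable or a delta function at a point $\alpha$, in which case $p_1=K_1(\cdot,\alpha)$. In both cases every $p_t$ with $t\ge1$ is integrable and belongs to the sensor that produced it. We write $q_t$ for a second sequence of this kind.

### 2.3 Hidden effective objects

The effective diffusion operators act on functions of $x$ by

$$(D_i^{(\mathbf e)}\varphi)(x)=\mathbb E_{x'}\big(K_i^{(\mathbf e)}(x,x')\,\varphi(x')\big). \tag{7}$$

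For each $b$, the kernel $G_b(a,a')=K_2(b,a)K_2(b,a')$ is nonnegative and belongs to Sensor 2. The effective seminorm is defined by

$$\|\varphi\|_M^2=\mathbb E_{x,x'}\big(\varphi(x)M(x,x')\varphi(x')\big),\qquad M=\mathbb E_b\,G_b^{(\mathbf e)}. \tag{8}$$

These are the objects of [1, (53)–(56), (69), (70)]. In particular, $G_b^{(\mathbf e)}(x,x')=\mathbb E_{z|x}K_2(b,a)\cdot\mathbb E_{z'|x'}K_2(b,a')$ is the integrand in [1, (70)].

## 3 Analysis

### 3.1 Three independent factors

**Lemma 1.** *Suppose that the kernel $F$ belongs to one sensor and that the functions $u$ and $v$ belong to the other. Then*

$$\big(u(a)\,F(a,a')\,v(a')\big)^{(\mathbf e)}=u^{(\mathbf e)}(x)\,F^{(\mathbf e)}(x,x')\,v^{(\mathbf e)}(x') \tag{9}$$

*wherever the three averages on the right converge absolutely. This holds almost everywhere if $u$, $F$ and $v$ are integrable.*

*Proof.* Given $x$ and $x'$, the variables $y,z,y',z'$ are independent by (1). The three factors are functions of $y$, $(z,z')$ and $y'$, respectively, or else of $z$, $(y,y')$ and $z'$. They are therefore independent, and their means multiply. □

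### 3.2 The hidden effective propagation

The first part of the theorem is the case $(u,F,v)=(1,K_i,p_t)$.

**Theorem 2** (Theorem 3 of [1]). *Assume (1), and let $p_0$ be integrable or a delta function. Let $t\ge1$, and put $i=1$ for even $t$ and $i=2$ for odd $t$. Then, almost everywhere,*

$$p_{t+1}^{(\mathbf e)}=D_i^{(\mathbf e)}\,p_t^{(\mathbf e)}. \tag{10}$$

*Proof.* The kernel $K_i$ belongs to Sensor $i$, the function $p_t$ belongs to the other sensor, and their product is integrable by (5). By Lemma 1,

$$p_{t+1}^{(\mathbf e)}(x)=\mathbb E_{x'}\Big(\big(K_i(a,a')\,p_t(a')\big)^{(\mathbf e)}\Big)=\mathbb E_{x'}\Big(K_i^{(\mathbf e)}(x,x')\,p_t^{(\mathbf e)}(x')\Big). \tag{11}$$

□

If $p_0$ is nonnegative, for instance a delta function, then (9) and (11) hold at every point by Tonelli's theorem, with values in $[0,\infty]$.

Two applications of (10) give the following.

**Corollary 3** (Corollary 4 of [1]). *Under the assumptions of Theorem 2, for every $m\ge0$ we have $p_{2m+3}^{(\mathbf e)}=D_1^{(\mathbf e)}D_2^{(\mathbf e)}\,p_{2m+1}^{(\mathbf e)}$ almost everywhere.*

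### 3.3 The hidden effective distance

The second part is the case $(u,F,v)=(w,G_b,w)$, where $w$ is the difference of two propagated functions.

**Theorem 4** (Theorem 5 of [1]). *Assume (1), and let each of $p_0$ and $q_0$ be integrable or a delta function. For every $m\ge0$,*

$$\big\|p_{2m+1}^{(\mathbf e)}-q_{2m+1}^{(\mathbf e)}\big\|_M=\big\|p_{2m+2}-q_{2m+2}\big\|_\pi \tag{12}$$

*whenever the left side is defined, that is, whenever the positive and negative parts of its integrand in (8) do not both have infinite integral.*

*Proof.* The function $w=p_{2m+1}-q_{2m+1}$ belongs to Sensor 1, and $G_b$ belongs to Sensor 2. For almost every $b$, both $(D_21)(b)$ and $(D_2|w|)(b)$ are finite by (5), so $G_b$ and $w(a)G_b(a,a')w(a')$ are integrable. By Lemma 1,

$$(D_2w)(b)^2=\mathbb E_{a,a'}\big(w(a)\,G_b(a,a')\,w(a')\big)=\mathbb E_{x,x'}\big(w^{(\mathbf e)}(x)\,G_b^{(\mathbf e)}(x,x')\,w^{(\mathbf e)}(x')\big). \tag{13}$$

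Averaging over $b$ gives $\|D_2w\|_\pi^2=\|w^{(\mathbf e)}\|_M^2$, which is (12). Since $G_b^{(\mathbf e)}\ge0$, the order of integration may be exchanged by applying Tonelli's theorem to the positive and negative parts. □

With delta functions as initial functions, (12) says that the observable diffusion distance at time $2m+2$ is the effective alternating-diffusion distance at time $2m+1$. The proviso asks only that the statement have a meaning, and it is implicit in [1]. Appendix A shows that it always holds for delta functions when the measurements lie in bounded or finite-dimensional Euclidean spaces.

### 3.4 Comparison with the earlier proofs

The proofs in [1, 5] are also elementary, and they rest on the same hypothesis (1). We share with them the observation that $D_if$ ignores the variable specific to the other sensor [1, Lemmas 1 and 2], which we read off from (3) and (4).

The difference lies in the conditioning. The earlier proofs average one argument of the kernel at a time, and so pass through functions that still depend on $y$ or $z$. Fixing $x$ and $x'$ together removes all four sensor-specific variables in one step. This has three effects.

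1. The intermediate functions and their relations [1, (42)–(45), (51), (52)] are not needed.
2. The computation [1, (58)–(65)] and its counterpart for the other parity become the single line (11).
3. The computation [1, (72)–(78)] becomes the same lemma with a different kernel.

The last point also explains the form of $M$. It is the effective version of $\mathbb E_bG_b$, which is the kernel of $D_2^*D_2$ and belongs to Sensor 2.

## 4 Conclusions

When the sensor-specific variables are independent given the common variable, the effective diffusion and the effective distance of Lederman and Talmon are two cases of the identity (9). The proof uses only that each kernel is nonnegative, is normalized, and belongs to its sensor. It therefore applies unchanged to non-Gaussian kernels with these three properties.

## A Convergence of the integrals

The covering argument below is standard in kernel regression; see Devroye and Wagner [8].

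**Proposition 5.** *Suppose that each measurement space is bounded or is a subset of a finite-dimensional Euclidean space, and that the kernels are the Gaussian kernels of Section 2.2. Let each of $p_0$ and $q_0$ be bounded or a delta function. Then (10) holds at every $x$, and the integral defining the left side of (12) converges absolutely.*

*Proof.* We first show that $D_i1\le C$ for a constant $C$. If the measurement space has finite diameter $\Delta$, then $K_i\le e^{\Delta^2/\epsilon}$, which suffices.

In $\mathbb R^d$, let $\mu$ be the law of the measurement, and partition the space into a grid of cubes $Q$ of diameter $\sqrt\epsilon$. If the measurement of $a'$ lies in $Q$, then $\omega_i(a')\ge e^{-1}\mu(Q)$. Writing $s$ for the measurement of $a$ and integrating over each cube of positive mass, we obtain

$$(D_i1)(a)\le e\sum_Q e^{-\operatorname{dist}(s,Q)^2/\epsilon}. \tag{14}$$

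The number of cubes within distance $k\sqrt\epsilon$ of $s$ is at most $c_d(k+1)^d$, where $c_d$ depends only on $d$. Hence the sum is bounded uniformly in $s$.

It follows that $D_i$ preserves boundedness. Since $K_1(\cdot,\alpha)\le1/\omega_1(\alpha)$, all $p_t$ and $q_t$ with $t\ge1$ are bounded. For every $x$ we have $\mathbb E_{x'}K_i^{(\mathbf e)}(x,x')=(D_i1)^{(\mathbf e)}(x)\le C$, so (11) is valid at every $x$. Finally, $w^{(\mathbf e)}$ is bounded and $\mathbb E_{x,x'}M=\mathbb E_b\,(D_21)(b)^2\le C^2$, so the integral (8) with $\varphi=w^{(\mathbf e)}$ converges absolutely. □
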